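\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,xspace,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TQ}{\textsc{ThriftQuant}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Dp}{D_{\tt prod}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\e}{{\bm e}}
\newcommand{\g}{{\bm g}}
\newcommand{\w}{{\bm w}}
\newcommand{\cv}{{\bm c}}
\newcommand{\uv}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\rv}{{\bm r}}
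\newcommand{\Id}{{\bm I}}
\newcommand{\J}{{\bm J}}

\title{ThriftQuant: The Randomness Cost of Inner Product Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TurboQuant stores a $d$-dimensional unit vector in $b$ bits per coordinate and estimates any inner product with mean-squared error $O(4^{-b}/d)$. The factor $1/d$ comes from randomness, of which TurboQuant uses two $d\times d$ matrices. We determine how much is needed. With $s$ random bits, the optimal distortion is
\[
(1+o(1))\cdot\frac{A_{2^s}(b)}{\min(2^s,d)}
\]
for fixed $b\ge1$, whenever $d$ and $|s-\log_2 d|$ tend to infinity. In the remaining window the formula is correct within a factor $4+o(1)$. The constant is explicit: $A_1=4^{-b}$, $A_2=(16^b-1)^{-1/2}$, and $A_N\to1/(4^b-1)$. The upper bound is attained by a linear-time quantizer with no shared randomness. A variant is exactly unbiased, flips $\log_2d+O_\epsilon(1)$ coins on average, and comes within a factor $1+\epsilon$ of the best distortion possible with unlimited randomness. We also prove that weaker requirements do not remove the $\log_2 d$. Error $O(2^{-b}/\sqrt d)$ with probability $2/3$ requires $\log_2(d/b)-O(1)$ random bits, even if the decoder is an arbitrary function of the query and has free coins of its own. The standard derandomization argument gives only about $\log_2\log_2d$.
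\end{abstract}

\section{Introduction}

A key in an attention cache or an embedding in a search index is compressed once and later multiplied by queries that the encoder never saw. The quality of the compression is therefore measured by the error of these inner products. For this measure randomness is essential. A deterministic code with $b$ bits per coordinate leaves some input with an error vector of length $2^{-b}$, and a query parallel to that vector sees all of it. A randomized code can spread the error over $d$ directions, which divides the mean-squared error of every query by $d$.

TurboQuant, by Zandieh, Daliri, Hadian and Mirrokni~\cite{turbo}, obtains this gain from a Haar rotation and a Gaussian projection, both shared by the encoder and the decoder. Its estimates are unbiased and have distortion at most $\sqrt3\pi^2\,4^{-b}/d$. The best possible constant is now known~\cite{op,ssr,bbk}, and later constructions replace the dense matrices by randomized Hadamard transforms~\cite{dash,lmw}. None of these results says what distortion is possible with a given supply of random bits.

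We answer that question. Until about $\log_2d$ random bits have been used, each one roughly halves the optimal distortion. A single random bit is thus worth about as much as $d/2$ stored bits. Beyond $\log_2d+O(1)$ bits, further randomness gains almost nothing.

\subsection{Problem Definition}

Let $\BB^d$ be the Euclidean unit ball and let $b\ge1$ be real. A quantizer with \emph{bit-width} $b$ and \emph{seed length} $s$ draws a uniform seed $\omega\in[N]$, where $N=2^s$. The encoder $Q_\omega$ maps $\BB^d$ to a set of at most $2^{bd}$ codes. The decoder returns $\tilde\x=Q_\omega^{-1}(Q_\omega(\x))\in\RR^d$. Following~\cite{turbo}, we measure
\[
\textbf{(inner product distortion)}\qquad \Dp:=\sup_{\x,\y\in\BB^d}\E\,\big|\ip{\y}{\x}-\ip{\y}{\tilde\x}\big|^2 .
\]
Let $D^*(d,b,s)$ be the infimum of $\Dp$ over all such quantizers. The decoder is given the seed, so our lower bounds apply to any mixture of shared and private coins. Our constructions need only private coins.

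We also consider two relaxations. A \emph{general decoder} replaces $\ip{\y}{\tilde\x}$ by any function of the seed, the code and $\y$. It may use unlimited fresh coins at query time. A scheme is \emph{$(\alpha,\delta)$-accurate} if, for all $\x,\y\in\BB^d$, its answer is within $\alpha$ of $\ip\y\x$ with probability at least $1-\delta$.

All maps are measurable. Restricting the inputs to unit vectors, as in~\cite{turbo}, does not change the asymptotics for fixed $b$. Indeed, the map $\x\mapsto(\x,\sqrt{1-\|\x\|^2})$ turns a scheme for the sphere in $\RR^d$ into one for $\BB^{d-1}$ with bit-width $bd/(d-1)$.

\subsection{Related Work}

\paragraph{Unlimited Randomness.}
Rotation followed by scalar quantization underlies EDEN~\cite{eden}, RaBitQ~\cite{rabitq} and TurboQuant. Ordentlich and Polyanskiy~\cite{op} attain $\Dp=(1+o(1))/(d(4^b-1))$ with a shared rotation and dither. Safaryan, Shulgin and Richt\'arik~\cite{ssr} prove the matching bound for unbiased compressors. Balasubramanian, Bhandari and Kasiviswanathan~\cite[Theorem 4.3]{bbk} prove it for general decoders. These are the closest results to ours, and they give the endpoint $s=\infty$ of our formula.

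\paragraph{Reduced Randomness.}
The quantizers of Feng et al.~\cite{dash} and of Lin, Mirrokni and Woodruff~\cite{lmw} use $d$ random signs together with dithers. The latter paper removes cross terms by making the dithers pairwise independent, a standard device that we also use. Stochastic rounding with a variable-length code~\cite{qsgd,ak} attains $O(4^{-b}/d)$ without shared randomness, and pairwise independence routinely reduces its coins to $O(\log d)$. What is new in our upper bound is the whole trade-off, with sharp constants.

\paragraph{Randomness in Communication.}
For constant $\delta$, Newman's sampling argument~\cite{newman} gives an accurate scheme with seed length $\log_2d+O(\log\log d)$. The usual lower bound comes from derandomization~\cite{cg}. Storing the codes for all seeds and answering with the median gives a deterministic scheme with bit-width $Nb$, so $\alpha\ge2^{-Nb}$. For fixed $b$ and $\alpha=O(1/\sqrt d)$, this yields only $s\ge\log_2\log_2d-O(1)$.

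\paragraph{Multiple Descriptions.}
We view the $N$ codes of one input as $N$ descriptions of it. Our converse for $D^*$ applies the auxiliary variable method of Ozarow~\cite{ozarow}, which Wang and Viswanath~\cite{wv} extended to many descriptions. Our block codes use the joint encoding of~\cite{egc,vkg}, adapted to worst-case inputs.

\subsection{Overview of Techniques and Contributions}

For $0<A<1/2$ and $0\le\mu<\sqrt{A/N}$, put
\begin{equation}\label{eq:F}
F_N(A,\mu):=\frac12\log_2\frac{1-2\mu+A}{A}-\frac1{2N}\log_2\Big(1-\frac{N\mu^2}{A}\Big).
\end{equation}
Let $A_N(b)$ be the solution $A$ of $\min_\mu F_N(A,\mu)=b$.

\paragraph{The Optimal Trade-off.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for fixed $b$ and $d\to\infty$, uniformly in $s$,
\begin{equation}\label{eq:main}
(1-o(1))\,A_N(b)\max\Big(\frac1N,\frac1d\Big)\;\le\;D^*(d,b,s)\;\le\;(1+o(1))\,A_N(b)\Big(\frac1{\sqrt N}+\frac1{\sqrt d}\Big)^2 .
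\end{equation}
The two sides agree when $N/d$ tends to $0$ or to $\infty$.

The parameter $\mu$ explains the constant. A quantizer that minimizes Euclidean error shrinks its input by a factor $1-\mu$, which is the bias noted in~\cite{turbo}. This error is the same for all seeds, so averaging does not reduce it. It can be offset by making the rest of the $N$ errors negatively correlated. The second term of~\eqref{eq:F} is the rate spent on that correlation.

\paragraph{The Quantizer.}
\TQ uses no rotation. It encodes blocks of constant length, and gives each block a number of bits that depends on its energy. A short seed selects pairwise independently among several encodings of each block. A second stage then quantizes the bias of the first. The bias is much smaller than the error, so this stage costs an arbitrarily small number of bits per coordinate. Two more coin flips, on average, make the output exactly unbiased. In particular, for large $d$, an expected $\log_2d+2\log_2(1/\epsilon)+O(1)$ private flips give
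\[
\E\,\tilde\x=\x\qquad\text{and}\qquad\Dp\le\frac{1+\epsilon}{d\,(4^b-1)}.
\]
The number of flips must be unbounded here, since otherwise $\E\,\tilde\x$ takes only finitely many values.

\paragraph{General Decoders.}
Theorem~\ref{thm:general} shows that a $(K2^{-b}/\sqrt d,\delta)$-accurate scheme with a general decoder has $N=\Omega(d/(bK^4\delta))$ seeds. Take the sub-Gaussian error level $K=C\sqrt{\ln(1/\delta)}<\sqrt d$, where $\delta\le1/3$ and $C\ge140$ is a constant. Together with Theorem~\ref{thm:tail}, this shows that the least seed length satisfies
\[
\log_2\frac d\delta-2\log_2\ln\frac1\delta-\log_2b-O(1)\;\le\;s\;\le\;\log_2\frac d\delta-\log_2\ln\frac1\delta+1 .
\]
The lower bound must defeat many seeds with one query. The difficulty is that such a query carries information about $\x$, which a nonlinear decoder can use. We cut each quantization cell into pieces whose mean barely moves under limited side information. We then add to the query one randomly signed error direction per seed, and show that no seed's decoder can recover its own sign.

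\paragraph{Limitations.}
We do not determine the constant in~\eqref{eq:main} when $N=\Theta(d)$, nor the coefficient of $\log_2\ln(1/\delta)$ above. The tables used by \TQ have size independent of $d$, but they are far too large for practice, and we report no experiments.

\section{Preliminaries}

Bold letters denote vectors and matrices, $\norm\cdot$ is the Euclidean norm, and $\J$ is the all-ones matrix. Logarithms, entropies and divergences are in base $2$, except in Section~\ref{sec:general}. We first record the properties of the constant.

\begin{lemma}[the constant $A_N$]\label{lem:A}
For $b\ge0.8$, the number $A_N(b)$ is well defined, and it is continuous and decreasing in $b$. Moreover,
\[
A_1(b)=4^{-b},\qquad A_2(b)=\frac1{\sqrt{16^b-1}},\qquad\frac{1-2/\sqrt N}{4^b-1}\le A_N(b)\le\frac1{4^b-1}.
\]
\end{lemma}
\begin{proof}
The derivative $\partial_\mu F_N$ has the sign of $(N-2)\mu^2+(1+A)\mu-A$. This polynomial changes sign exactly once on $[0,\sqrt{A/N})$, at a point $\mu^*\le A<1/2$, which is the minimizer. For fixed $\mu<1/2$, the function $F_N$ is strictly decreasing in $A$. Hence $\min_\mu F_N$ is continuous and strictly decreasing in $A$. Taking $\mu=0$ for an upper bound, and dropping the second term of~\eqref{eq:F} for a lower bound, we get
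\[
\frac12\log\frac{1-2\sqrt{A/N}+A}{A}\le\min_\mu F_N(A,\mu)\le\frac12\log\frac{1+A}A .
\]
This gives existence and the two inequalities. The closed forms follow by substituting $\mu^*=A$ for $N=1$ and $\mu^*=A/(1+A)$ for $N=2$.
\end{proof}

\subsection{Shannon Lower Bound and Gaussian Channels}

We use two standard facts. The second follows from the I-MMSE identity~\cite{gsv}, because its left side equals $\frac{\lambda^2}2\E\norm\uv^2-I(\uv;\lambda\uv+\g)$.

\begin{lemma}[Shannon lower bound~\cite{ct}]\label{lem:slb}
Let $\g\sim\Nc(0,v\Id_d)$ be independent of $W$, and let $\hat\g$ be a function of $(W,C)$. Then $I(\g;C\mid W)\ge\frac d2\log\big(vd/\E\norm{\g-\hat\g}^2\big)$.
\end{lemma}

\begin{lemma}[divergence of a Gaussian mixture]\label{lem:immse}
Let $\uv$ be a bounded random vector, and let $\g\sim\Nc(0,\Id)$ be independent of it. Then, in nats,
\[
\KL(\lambda\uv+\g\,\|\,\g)=\frac{\lambda^2}2\int_0^1\E\,\big\|\E[\uv\mid\sqrt t\,\lambda\uv+\g]\big\|^2\,dt .
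\]
\end{lemma}

\subsection{Pairwise Independent Selection}

\begin{lemma}[selection with a short seed]\label{lem:select}
Let $q$ and $N$ be powers of two with $q^2\le N$. Split the $d$ coordinates into $\lceil d/k\rceil$ blocks of length $k$, padding the last. Suppose that each block has $q$ candidate vectors, and that a uniformly chosen candidate has covariance at most $\Lambda\Id_k$. There are uniformly distributed indices $a_i(\omega)\in[q]$, which do not depend on the candidates, such that choosing candidate $a_i(\omega)$ in block $i$ gives a vector with covariance at most
\[
\Big\lceil\frac{dq}{kN}\Big\rceil\Lambda\,\Id .
\]
\end{lemma}
\begin{proof}
Let $m=N/q$ and write $\omega=(u,v)\in\mathbb F_m\times\mathbb F_2^{\log q}$. Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F_m\to\mathbb F_2^{\log q}$, and put $h_j=\pi(ju)+v$ for $j\in\mathbb F_m$. Each $h_j$ is uniform given $u$. For $j\ne j'$, the difference $h_j-h_{j'}$ is uniform and depends only on $u$. So the $h_j$ are pairwise independent.

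Divide the blocks into $m$ groups of at most $t=\lceil d/(km)\rceil$ blocks, and use $h_j$ throughout group $j$. The contributions of different groups to an inner product with $\y$ are uncorrelated. The contribution of a group $G$ has variance at most $\Lambda(\sum_{i\in G}\norm{\y_i})^2\le t\Lambda\sum_{i\in G}\norm{\y_i}^2$, where $\y_i$ is block $i$ of $\y$. Summing over the groups proves the claim.
\end{proof}

\section{\TQ: Quantization with a Short Seed}

We construct the block codes, assemble the quantizer, and then prove the lower bounds.

\subsection{Block Codes}

Fix $\eta>0$, an integer $q\ge1$, and $A,\mu$ in the domain of $F_q$. Put
\[
V=1-2\mu+A,\qquad\beta=\frac{(1-\mu)^2}{2V\ln2},\qquad R(P)=F_q(A,\mu)+\beta(P-1).
\]
A block with energy $P$ per coordinate will receive about $R(P)$ bits per coordinate. Since $R$ is affine, the total length depends only on the total energy. This is why no rotation is needed. When $\mu=0$, the function $R$ does not depend on $q$.

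\begin{lemma}[block codes]\label{lem:block}
In each of the two settings below, the following holds for all large $k$. There are $q$ prefix codes for vectors in $\RR^k$ such that every $\x\in\eta\mathbb Z^k$ has candidates $\cv_1,\dots,\cv_q$, where $\cv_a$ has length at most $k(R(P)+\eta)$ in code $a$, and $P=\norm\x^2/k$. The errors $\e_a=\cv_a-\x$ satisfy:
\begin{itemize}
\item[(a)] If $q$ is fixed, their Gram matrix is at most $k\big((A+\eta)\Id+\mu^2(P-1)\J\big)$.
\item[(b)] If $\mu=0$ and $\eta k/2\le q\le k/\eta$, the matrix with rows $\e_a$ has operator norm at most $(1+\eta)\sqrt A(\sqrt q+\sqrt k)$, and $\|\frac1q\sum_a\e_a\|_\infty\le\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f$ be the law of the tuple $\cv_a=(1-\mu)\x+\w_a$, $a\in[q]$. Here the $q$ noise values in each coordinate have law $\Nc(0,A\Id-\mu^2\J)$, independently across coordinates. Let $\varphi=\Nc(0,V\Id_k)$. For $S\subseteq[q]$, let $\Lc_S$ be the density of the $S$-marginal of $f$ with respect to $\varphi^{\otimes S}$. With $j=|S|$, the formula for Gaussian divergence gives
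\begin{equation}\label{eq:kl}
\frac1k\,\E_f\log\Lc_S=\frac j2\log\frac VA+j\beta(P-1)-\frac12\log\Big(1-\frac{j\mu^2}A\Big)\le jR(P).
\end{equation}
The inequality holds by convexity in $j$. In particular $R(0)\ge0$, so $R(P)\ge\beta P$.

\emph{Heavy blocks.} Writing the integers $x_i/\eta$ in an Elias code~\cite{elias} takes $O(k\log(2+P/\eta^2))$ bits. This is at most $kR(P)$ once $P$ exceeds a constant $P_0\ge1$ that does not depend on $k$. For such blocks we take every $\cv_a=\x$, and one flag bit marks this case. From now on $P\le P_0$, and all estimates are uniform in $\x$.

\emph{A good event.} Let $T=2^{k(R(P)+\eta/4)}$. Let $\Omega$ be the event that the errors satisfy the claimed bounds strictly and that $\Lc_S\le T^{|S|}$ for all $S$. We check that $f(\Omega)\to1$.

In (a), the Gram matrix has mean $k(A\Id+\mu^2(P-1)\J)$, and its entries have variance $O(k)$. In (b), the error matrix has independent $\Nc(0,A)$ entries. Its norm exceeds $\sqrt A(\sqrt q+\sqrt k+u)$ with probability at most $e^{-u^2/2}$~\cite{ds}, and its $k$ column means have variance $A/q=O(1/k)$. So the error bounds hold with probability tending to $1$.

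For bounded $|S|$, the variable $\log\Lc_S$ is a quadratic polynomial in Gaussians with variance $O(k)$. Its fourth central moment is therefore $O(k^2)$. By~\eqref{eq:kl}, the event $\Lc_S>T^{|S|}$ has probability $O(k^{-2})$. In (a) there are boundedly many sets $S$. In (b) we have $\Lc_S=\prod_{a\in S}\Lc_{\{a\}}$, so a union bound over the $O(k)$ singletons suffices.

\emph{Covering.} Draw $q$ lists, each consisting of $M=\lceil2^{k(R(P)+\eta/2)}\rceil$ independent samples from $\varphi$. Let $Z$ be the sum of $\Lc_{[q]}\mathbf 1_\Omega$ over the $M^q$ tuples with one entry from each list. Then $\E Z=M^qf(\Omega)$. There are at most $M^{2q-|S|}$ ordered pairs of tuples that agree exactly on $S$. Conditioning on their common entries shows that each such pair contributes at most $\E[\Lc_S^2\mathbf 1\{\Lc_S\le T^{|S|}\}]\le T^{|S|}$ to $\E Z^2$. Hence, for large $k$,
\[
\Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{f(\Omega)^2}{(1+T/M)^q}\ge\frac12 .
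\]
Now use the same $q$ infinite random lists for all $\x$. The first $k^2M$ entries contain a good tuple for $\x$ except with probability $2^{-k^2}$. There are only $2^{O(k\log k)}$ grid points with $P\le P_0$, so some choice of lists works for all of them. We describe $\cv_a$ by its position in list $a$. In an Elias code this takes $\log M+O(\log k)$ bits, which is within the claimed length.
\end{proof}

Only finitely many list entries are used. The error bounds for these entries are strict, so the entries can be taken rational and stored in a finite table.

\subsection{Inner-product Optimal \TQ}

Algorithm~\ref{alg} describes the quantizer for large $N$. Its parameters are as follows. Let $\eta\le1/64$ be a power of $1/2$. Put $\mu=0$ and $A=1/(4^{b-8\eta}-1)$, and let $q\ge1/\eta$ be a large power of two that depends only on $b$ and $\eta$. Define
\[
\gamma=d/N,\qquad t=\lceil\eta\gamma\rceil,\qquad k=\max\big(\lceil\gamma q/t\rceil,\ \eta q\big).
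\]
Then $\eta q\le k\le2q/\eta$, so Lemma~\ref{lem:block}(b) applies. Put $q_\ell=2^\ell/\eta$, and let $L$ be the largest integer with $q_L^2\le\min(N,d)$.

\begin{algorithm}[t]
\caption{\TQ for large $N$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Procedure} \textsc{Quant}$(\x)$
\STATE Draw the seed $\omega$ and store it. Round $\sqrt d\,\x$ toward zero to $\x^\circ\in\eta\mathbb Z^d$.
\STATE \textbf{Stage 1.} In each block of $\x^\circ$, store the candidate of Lemma~\ref{lem:block}(b) selected by Lemma~\ref{lem:select}. Call the resulting vector $\vv_0$.
\STATE Compute the bias $\rv=\sqrt d\,\x-\E_\omega\vv_0$. Expand it as $\rv=\sum_{\ell\ge1}\rv_\ell$, where $\rv_\ell\in2\eta4^{-\ell}\{\pm1,\pm3\}^d$.
\STATE \textbf{Stage 2.} For $\ell=1,\dots,L$, use Lemma~\ref{lem:select} to select one coordinate from each block of length $q_\ell$, and store its digit in $\rv_\ell$. Let $\vv_\ell$ equal $q_\ell\rv_\ell$ on the selected coordinates and $0$ elsewhere.
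\STATE \textbf{Stage 3 (optional).} Write $\sum_{\ell>L}\rv_\ell=2\eta4^{-L}\sum_{j\ge1}2^{-j}\bm\sigma_j$ with $\bm\sigma_j\in\{\pm1\}^d$. Flip fresh coins until the first head, and let $j$ be the number of flips. Use $\omega$ to select a uniform residue class of coordinates modulo $1/\eta$, and store $\bm\sigma_j$ on that class. Let $\vv_{L+1}$ equal $2\cdot4^{-L}\bm\sigma_j$ on the class and $0$ elsewhere.
\STATE \textbf{Procedure} \textsc{DeQuant}
\STATE Recover the vectors $\vv_\ell$ from the code, and output $\tilde\x=d^{-1/2}\sum_\ell\vv_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[performance guarantee: \TQ]\label{thm:upper}
For every $b\ge1$ and $\epsilon>0$ there are $d_0$ and $s_0$ with the following property. For all $d\ge d_0$ and $s\ge0$, there is a quantizer with bit-width $b$ and seed length $s$ such that:
\begin{itemize}
\item $\Dp\le(1+\epsilon)A_N(b)\,(N^{-1/2}+d^{-1/2})^2$.
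\item The decoder needs only the code, and both procedures take $O_{b,\epsilon}(d)$ arithmetic operations.
\item If $s\ge s_0$, two further private coin flips in expectation give $\E\,\tilde\x=\x$, with the same bit-width and the same bound on $\Dp$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $s\le\lceil2\log d\rceil$. Discarding further bits changes $N^{-1/2}+d^{-1/2}$ by a factor of at most $1+d^{-1/2}$. Storing the seed then takes $O(\log d)$ bits.

\emph{Large $N$: length.} We run Algorithm~\ref{alg}. Rounding and the mean error in Lemma~\ref{lem:block}(b) each contribute at most $\eta$ to a coordinate of $\rv$. So $\norm\rv_\infty\le2\eta$, and the two digit expansions exist.

The average of $P$ over the blocks is at most $1$, and $R(1)=b-8\eta$. Stage~1 therefore uses at most $(d+k)(b-7\eta)$ bits, for every seed. Stage~2 uses $\sum_{\ell\le L}2\lceil d/q_\ell\rceil\le4\eta d$ bits, and Stage~3 uses at most $\lceil\eta d\rceil$. For large $d$ the total, including the seed, is at most $bd$.

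\emph{Large $N$: distortion.} Fix $\y\in\BB^d$. In Stage~1, Lemma~\ref{lem:select} applies with $\Lambda=(1+\eta)^2A(1+\sqrt{k/q})^2$, and $\lceil dq/(kN)\rceil\le t$. We have $t\le1+\eta\gamma$ and $tk/q\le\gamma+\eta t$. So the standard deviation of $\ip\y{\vv_0}$ is at most
\[
(1+\eta)\sqrt A\,\big(\sqrt t+\sqrt{tk/q}\,\big)\le(1+\eta)(1+2\sqrt\eta)\sqrt A\,(1+\sqrt\gamma).
\]
In Stage~2 we have $\E\vv_\ell=\rv_\ell$. Lemma~\ref{lem:select} applies with block length $q_\ell$, with $q_\ell$ candidates, and with $\Lambda=q_\ell(6\eta4^{-\ell})^2$. The standard deviations of the $\ip\y{\vv_\ell}$ thus sum to at most
\[
\sum_{\ell\ge1}6\sqrt\eta\,2^{-3\ell/2}\sqrt{\lceil\gamma\rceil}\le4\sqrt\eta\,(1+\sqrt\gamma).
\]
In Stage~3 we have $\E\vv_{L+1}=\sum_{\ell>L}\rv_\ell$, and the expected number of flips is $2$. So with this stage the output is exactly unbiased. With or without it, the remaining error has norm at most
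\[
4\cdot4^{-L}\sqrt d\le\frac{16\sqrt d}{\eta^2\min(N,d)}\le\eta\,(1+\sqrt\gamma),
\]
provided $\min(N,d)\ge256\eta^{-6}$.

We add these bounds by the triangle inequality in $L^2$, which needs no independence between the stages. Dividing by $\sqrt d$ gives
\[
\sqrt{\Dp}\le\big(\sqrt A+O(\sqrt\eta)\big)\big(d^{-1/2}+N^{-1/2}\big).
\]
Choose $\eta$ small, and then $s_0$ and $d_0$ large. By Lemma~\ref{lem:A}, this is the claimed bound for all $s\ge s_0$.

\emph{Bounded $N$.} For each $s<s_0$ we choose a new $\eta$. Take $q=N$ and $A=A_N(b-8\eta)$, and let $\mu$ be the minimizer in~\eqref{eq:F}. Round to $\x^\circ$ as before. Store the seed and, in every block, candidate number $\omega$ of Lemma~\ref{lem:block}(a). The length is bounded as above.

Let $n=\lceil d/k\rceil$ be the number of blocks. Their Gram matrices add, and the sum of $P-1$ over the blocks is at most $0$. So the $N$ error vectors relative to $\x^\circ$ have Gram matrix at most $nk(A+\eta)\Id$. Their second moment in any unit direction is therefore at most $nk(A+\eta)/N$. Including the rounding error, we get
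\[
\sqrt{\Dp}\le\sqrt{(1+k/d)(A+\eta)/N}+\eta .
\]
This gives the claim for small $\eta$ and large $d$.

\emph{Time.} Each block needs a table lookup or the Elias encoding of its entries, and Stage~2 visits $O(d)$ coordinates in total. The fields in Lemma~\ref{lem:select} can be constructed in time polylogarithmic in $d$~\cite{shoup}. Since $h_j$ is affine in $j$ over $\mathbb F_2$, its values can be listed in Gray code order at constant cost each.
\end{proof}

\subsection{High-probability Accuracy}

The next bound refines Newman's sampling argument~\cite{newman} for stochastic rounding~\cite{qsgd,ak}. It is an existence result, included to show that Theorem~\ref{thm:general} is nearly tight.

\begin{theorem}[performance guarantee: failure probability $\delta$]\label{thm:tail}
For all $d$, $s$, $b\ge1$ and $0<\delta<1$, there is an $(\alpha,\delta)$-accurate quantizer with bit-width $b$, a private seed of length $s$, and
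\[
\alpha=64\cdot2^{-b}\sqrt{\frac{\ln(4e/\delta)}d+\frac1{\delta N}} .
\]
\end{theorem}
\begin{proof}
Let $\Delta=64\cdot2^{-b}/\sqrt d$ and $\tau=2^b/32\ge1/16$. The codewords are the vectors $\Delta\z$ with $\z\in\mathbb Z^d$ and $\norm\z_1\le\tau d$. With $p=\tau/(1+\tau)$, their number is at most
\[
p^{-\tau d}\Big(\sum_{j\in\mathbb Z}p^{|j|}\Big)^d=\big((1+1/\tau)^\tau(1+2\tau)\big)^d\le(32\tau)^d=2^{bd}.
\]
Here we bounded $(1+1/\tau)^\tau$ by $\sqrt3$ for $\tau\le1/2$, and by $e$ otherwise.

Fix $\x$. Round each coordinate of $\x/\Delta$ independently and without bias to an adjacent integer. The result $\z$ has $\E\norm\z_1\le\tau d/2$, so $\Delta\z$ is a codeword with probability at least $1/2$. Draw $N$ independent samples conditioned on this event, and call their errors $\e_1,\dots,\e_N$.

Let $h=\lfloor\delta N\rfloor+1$. If some $\y\in\BB^d$ has $|\ip\y{\e_\omega}|>\alpha$ for $h$ seeds, then some signed sum $\w$ of $h$ errors has $\norm\w>h\alpha$. There are at most $(2e/\delta)^h$ such sums. Without the conditioning, the coordinates of a fixed sum are independent and sub-Gaussian with variance proxy $h\Delta^2/4$. This gives $\E\exp(\norm\w^2/(h\Delta^2))\le2^{d/2}$. The conditioning multiplies probabilities by at most $2^h$. So a bad sum exists with probability at most
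\[
(4e/\delta)^h\,2^{d/2}\,e^{-h\alpha^2/\Delta^2}\le2^{d/2}e^{-d}<1 .
\]
Thus every $\x$ has a good list of $N$ codewords. The encoder takes the first good list in a fixed order and outputs entry $\omega$.
\end{proof}

\subsection{Lower Bound on Distortion}

The error of a quantizer with $N$ seeds lies in a space of dimension at most $\min(N,d)$. A bound on $\Dp$ therefore limits the Euclidean error of the individual reconstructions. It also limits the error of their average. The next lemma turns these two limits into a bound on the rate.

\begin{lemma}[descriptions with an accurate average]\label{lem:oz}
Let $\z\sim\Nc(0,\Id_d)$. Let $\cv_1,\dots,\cv_N$ be functions of $\z$ with at most $2^{bd}$ values each, and let $\bar\cv$ be their average. Suppose that
\[
\frac1N\sum_\omega\E\norm{\z-\cv_\omega}^2\le Ad\qquad\text{and}\qquad\E\norm{\z-\bar\cv}^2\le D_0d,\quad\text{where }D_0<\frac14 .
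\]
Then there is $\mu$ with $\mu^2<D_0$ and
\[
b\ge\frac12\log\frac{1-2\mu+A}A-\frac1{2N}\log\Big(1-\frac{\mu^2}{D_0}\Big).
\]
\end{lemma}
\begin{proof}
For random vectors write $(\uv,\vv)=\E\ip\uv\vv/d$ and $|\uv|^2=(\uv,\uv)$. Put $\mu=1-(\z,\bar\cv)$ and $\w=\bar\cv-(1-\mu)\z$. Then $(\w,\z)=0$ and $|\w|^2\le D_0-\mu^2$, so $|\mu|<1/2$. The average of $|\cv_\omega|^2$ over $\omega$ is at most $V=1-2\mu+A$.

Let $v=\mu^2/(1-\mu)^2<1$. Write $\z=\uv+\g$, where $\uv\sim\Nc(0,(1-v)\Id)$ and $\g\sim\Nc(0,v\Id)$ are independent. Then
\begin{equation}\label{eq:chain}
Nbd\ge\sum_\omega H(\cv_\omega)\ge\sum_\omega I(\uv;\cv_\omega)+H(\bar\cv\mid\uv).
\end{equation}
Since $\E[\uv\mid\z]=(1-v)\z$, we have $(\uv,\bar\cv)=(1-v)(1-\mu)$. For $\theta=(1-v)(1-\mu)/V$, the average of $|\uv-\theta\cv_\omega|^2$ is at most
\[
(1-v)-\frac{(1-v)^2(1-\mu)^2}V=(1-v)\frac AV .
\]
By Lemma~\ref{lem:slb} and Jensen's inequality, the last sum in~\eqref{eq:chain} is at least $\frac{Nd}2\log(V/A)$. If $\mu=0$, we are done.

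Otherwise, put $\vv=\bar\cv-(1-\mu)\uv=(1-\mu)\g+\w$. Since $\E[\g\mid\z]=v\z$, we have $(\w,\g)=0$. Hence $|\vv|^2\le D_0$ and $(\g,\vv)=(1-\mu)v$. For $\theta'=(1-\mu)v/D_0$, it follows that
\[
|\g-\theta'\vv|^2\le v\,(1-\mu^2/D_0).
\]
The vector $\vv$ is a function of $\uv$ and $\bar\cv$. So Lemma~\ref{lem:slb} gives $H(\bar\cv\mid\uv)\ge-\frac d2\log(1-\mu^2/D_0)$. This entropy is finite, so $\mu^2<D_0$. Substituting both bounds in~\eqref{eq:chain} proves the lemma.
\end{proof}

\begin{theorem}[lower bound for every seed length]\label{thm:lower}
Fix $b\ge1$. As $d\to\infty$, uniformly in $s$,
\[
D^*(d,b,s)\ge(1-o(1))\frac{A_N(b)}{\min(N,d)} .
\]
\end{theorem}
\begin{proof}
Consider a quantizer with distortion $D$, and let $n=\min(N,d)$. For every $\x$, the matrix $\E(\x-\tilde\x)(\x-\tilde\x)^\top$ has rank at most $n$ and norm at most $D$. Therefore
\[
\E\norm{\x-\tilde\x}^2\le nD\qquad\text{and}\qquad\norm{\x-\E\tilde\x}^2\le D .
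\]
Apply the quantizer to $\x=\z/\norm\z$, where $\z\sim\Nc(0,\Id_d)$. Let $\cv_\omega$ be $\sqrt d$ times the reconstruction under seed $\omega$. We have $\E\|\z-\sqrt d\,\x\|^2\le\E(\norm\z^2-d)^2/d=2$. So the two distortion bounds in Lemma~\ref{lem:oz} hold with
\[
A=\big(\sqrt{nD}+\sqrt{2/d}\,\big)^2,\qquad D_0=\big(\sqrt D+\sqrt{2/d}\,\big)^2 .
\]
By passing to subsequences, it suffices to treat constant $N$ and $N\to\infty$.

Let $N$ be constant. Since $A\le ND_0$, we may replace $A$ by $ND_0$. Suppose that $ND_0<A_N(b)$. Then $D_0<1/4$ by Lemma~\ref{lem:A}, and Lemma~\ref{lem:oz} gives $b\ge F_N(ND_0,|\mu|)$. This is impossible, because $\min_\mu F_N$ is strictly decreasing and equals $b$ at $A_N(b)$. So $ND_0\ge A_N(b)$, which gives the claim.

Let $N\to\infty$. We may assume $nD\le1$, so that $D_0\to0$. Lemma~\ref{lem:oz} then gives $4^bA\ge1-o(1)+A$. Hence $nD\ge(1-o(1))/(4^b-1)\ge(1-o(1))A_N(b)$.
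\end{proof}

\subsection{Lower Bounds for General Decoders}\label{sec:general}

In this subsection information is measured in nats, and volume is normalized so that $\vol(\BB^d)=1$. Put $\kappa=1/(b+2)$.

A little side information can move the mean of an arbitrary quantization cell a long way. We first refine the cells so that this cannot happen. The construction is a Euclidean analogue of the density-restoring partitions used in communication complexity~\cite{gpw}. The passage from tail bounds to information follows~\cite{rz}.

\begin{lemma}[regular pieces]\label{lem:pieces}
Let $\x$ be uniform on $\BB^d$. Every partition of $\BB^d$ into at most $2^{bd}$ cells has a finite refinement with the following properties. Each piece is either \emph{discarded}, or lies in a specified ball with center $\z$ and radius $r\ge2^{-b-2}$. Let $W$ be the piece containing $\x$. Put $\uv=(\x-\z)/r$, or $\uv=0$ if $W$ is discarded. Then:
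\begin{itemize}
\item $\Pr[\norm\uv\le1/2]\le2^{-d}+2^{-\kappa d}$.
\item Every random variable $O$ satisfies
\[
\E\norm{\E[\uv\mid W,O]}^2\le\frac{4\,(I(\x;O\mid W)+\ln2)}{\kappa d}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We process each cell separately. Let $\Kc$ be what remains of it. If $\vol(\Kc)\le v_0:=2^{-(b+1)d}$, discard $\Kc$. The total discarded volume is at most $2^{-d}$.

Otherwise, choose a ball $B(\z,r)$ that maximizes $\vol(\Kc\cap B(\z,r))/r^{\kappa d}$, and remove the piece $\Pc=\Kc\cap B(\z,r)$. A maximizer exists, because the ratio is continuous, is at most $\min(r^{(1-\kappa)d},r^{-\kappa d})$, and vanishes when the ball misses $\BB^d$. Comparison with the unit ball gives
\[
r^{(1-\kappa)d}\ge\vol(\Pc)/r^{\kappa d}\ge v_0 .
\]
Hence $r\ge2^{-b-2}$ and $\vol(\Pc)\ge2^{-d}v_0$. In particular, the process terminates.

Condition on $\x\in\Pc$. By maximality, $\uv$ lies in any given ball of radius $t$ with probability at most $t^{\kappa d}$. This proves the first claim. For a unit vector $\bm\theta$ and $0\le t<1$, the cap $\{\norm\uv\le1,\ \ip\uv{\bm\theta}\ge t\}$ lies in a ball of radius $\sqrt{1-t^2}$. Its probability is thus at most $e^{-\kappa dt^2/2}$. Integrating this bound gives
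\[
\E\exp\big(\kappa d\,\ip\uv{\bm\theta}_+^2/4\big)\le2 .
\]
Let $\nu$ be any law on $\Pc$, and let $\bm\theta$ be the direction of $\E_\nu\uv$. Jensen's inequality and the Donsker--Varadhan inequality give
\[
\frac{\kappa d}4\norm{\E_\nu\uv}^2\le\frac{\kappa d}4\E_\nu\ip\uv{\bm\theta}_+^2\le\KL(\nu\,\|\,\mathrm{Unif}(\Pc))+\ln2 .
\]
Apply this to the law of $\x$ given $(W,O)$, and average.
\end{proof}

\begin{theorem}[lower bounds for general decoders]\label{thm:general}
Consider a scheme with bit-width $b\ge1$ and a general decoder.
\begin{itemize}
\item[(i)] Suppose that the encoder flips at most $s$ fair coins in expectation on every input, all visible to the decoder. Then $\Dp\ge2^{-s}\,4^{-b-(s+1)/d}$.
\item[(ii)] Suppose that the scheme has $N$ seeds and is $(K2^{-b}/\sqrt d,\delta)$-accurate, where $1\le K<\sqrt d$ and $0<\delta\le1/3$. Then, for an absolute constant $c>0$,
\[
N\ge\frac{c\,d}{b\,K^4\,\delta}.
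\]
\end{itemize}
\end{theorem}
\begin{proof}
We use the isodiametric inequality: a set of diameter at most $2\rho$ has volume at most $\rho^d$.

(i) Every input has a run with at most $s$ flips, and this run has probability at least $2^{-s}$. Group the inputs by their first such run and the code it produces. There are at most $2^{bd+s+1}$ groups. For each group and query, the decoder's mean answer is within $\rho=\sqrt{2^s\Dp}$ of $\ip\y\x$ for every $\x$ in the group. So each group has diameter at most $2\rho$. Hence $2^{bd+s+1}\rho^d\ge1$, which is the claim.

(ii) Let $\alpha=K2^{-b}/\sqrt d<2^{-b}$. We first show that $N\ge1/(2\delta)$. Otherwise, a fixed seed fails with probability less than $1/2$ on every pair $(\x,\y)$. Two inputs with the same code then have a common accurate answer to each query. So every cell has diameter at most $2\alpha$, which gives the contradiction $2^{bd}\alpha^d\ge1$.

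Put $\lambda=320K$ and $m_0=\lfloor\kappa d/(400\lambda^4)\rfloor$. Take any $m$ seeds, where $1\le m\le m_0$. We construct a random input and query on which each of these seeds fails with probability greater than $1/3$. This implies $m/(3N)<\delta$. Since $\delta\le1/3$, it is then impossible to take $m=N$. So $N>m_0$, and hence $N>m_0/(3\delta)$. Together with $N\ge1/(2\delta)$, this proves (ii).

\emph{The hard distribution.} Let $\x$ be uniform on $\BB^d$. Apply Lemma~\ref{lem:pieces} to the encoder of each chosen seed, obtaining vectors $\uv_1(\x),\dots,\uv_m(\x)$. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$ and independent $\g',\g''\sim\Nc(0,\Id_d)$. The query is $\y/\norm\y$, where
\[
\y=\g'+\g''+\lambda\sum_{i=1}^m\sigma_i\uv_i .
\]
Fix a seed $j$. Write $\uv=\uv_j$, and let $W,\z,r$ be its piece, center and radius. With an independent $\xi\sim\Nc(0,1)$, define
\[
\y'=\g'+\lambda\sum_{i\ne j}\sigma_i\uv_i,\qquad\y''=\g''+\lambda\sigma_j\uv,\qquad T=\ip\uv{\y'}+\xi .
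\]
Consider an observer who sees $(W,\y',T,\y'')$. We show that the observer cannot guess $\sigma_j$ well, but that an accurate decoder would let it do so.

\emph{The sign is hidden.} For $0\le t\le1$, let $O_t=(\y',T,\sqrt t\lambda\uv+\g'')$. Given $\x$ and the signs, each of its three components is a shifted standard Gaussian conditionally on the previous ones. Mutual information is at most the average divergence from any fixed law. Taking that law to be standard Gaussian, the chain rule gives
\[
I(\x;O_t\mid W)\le\frac{\lambda^2(m-1)}2+\frac{1+\lambda^2(m-1)}2+\frac{\lambda^2}2\le\lambda^2m .
\]
The middle term bounds $\frac12\E\ip\uv{\y'}^2$. By Lemma~\ref{lem:pieces},
\[
\E\norm{\E[\uv\mid W,O_t]}^2\le\frac{8\lambda^2m}{\kappa d}.
\]
Now apply Lemma~\ref{lem:immse} conditionally on $(W,\y',T)$, which is independent of $\sigma_j$. For either value of $\sigma_j$, the average divergence of the conditional law of $\y''$ from $\Nc(0,\Id_d)$ is at most
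\[
\frac{4\lambda^4m}{\kappa d}\le\frac1{100}.
\]
By Pinsker's inequality, replacing $\y''$ by an independent standard Gaussian changes the joint law of $\sigma_j$ and the observer's view by at most $0.071$ in total variation. After this replacement the view is independent of $\sigma_j$. So every guess of $\sigma_j$ is correct with probability at most $0.571$.

\emph{An accurate answer reveals the sign.} The piece $W$ determines the code, and $\y=\y'+\y''$. So the observer can run the decoder of seed $j$. Let $F$ be $\norm\y$ times its answer. If $W$ is not discarded, the observer guesses the sign of
\[
\frac{F-\ip\z\y}r-T=\lambda\sigma_j\norm\uv^2+\big(\ip\uv{\g''}-\xi\big)+\frac{F-\ip\x\y}r .
\]
Consider the three events
\[
\norm\uv>1/2,\qquad|\ip\uv{\g''}-\xi|\le\lambda/8,\qquad\norm\y\le10\sqrt d .
\]
The first fails with probability at most $0.002$, by Lemma~\ref{lem:pieces} and $\kappa d\ge400$. The second fails with probability at most $128/\lambda^2\le0.002$. The third fails with probability at most $0.03$, since $\E\norm\y^2\le2d+\lambda^2m\le3d$.

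Suppose that all three events hold and that the answer is accurate. Then the first term on the right exceeds $\lambda/4$ in absolute value, and the second is at most $\lambda/8$. The third is at most $10\sqrt d\,\alpha/r\le40K=\lambda/8$. So the guess is correct. It follows that seed $j$ is accurate with probability at most $0.571+0.034<2/3$, as required.
\end{proof}

\end{document}
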